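# Functional Epsilon Entropy on General Alphabets

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the computation of an $\mathbb R^d$-valued function under a maximal distortion $\epsilon$, with side information at the decoder. On finite alphabets the optimal rate is known to be the conditional entropy $H$ of a hypergraph. We prove this, with a strong converse for block error, for all memoryless sources on standard Borel alphabets with $I(X;Y)<\infty$. It can fail when $I(X;Y)=\infty$. If $H$ is finite and two second-moment conditions hold, the next term of the optimal code length is governed by the rate $\Delta(\eta)$ saved by tolerating symbol error probability $\eta$. At blocklength $N$ and block error $\delta$, this term is $O(\sqrt N)$ if and only if $\Delta(\eta)=O(\sqrt\eta)$. When $\Delta(\eta)/\sqrt\eta\to0$, we find the exact coefficient of $\sqrt N$. When $\Delta(\eta)/\sqrt\eta\to\infty$, the term is asymptotic to $-N\Delta(\frac1N\log\frac1{1-\delta})$. For an explicit analytic function with side information of dimension $k\ge3$, it has order $N^{k/(k+2)}$.

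## 1. Introduction

Suppose that an encoder sees $X$, a decoder sees $Y$, and the decoder must produce a point $\hat Z\in\mathbb R^d$ with
$$\|f(X,Y)-\hat Z\|\le\epsilon .$$
The task is repeated for $N$ independent copies of $(X,Y)$, and the encoder sends one message for the whole block. We ask how short this message can be when $X$ and $Y$ need not be discrete.

For finite alphabets, Orlitsky and Roche [3] found the optimal rate at $\epsilon=0$. Basu, Seo and Varshney [1, Thm. 3], [2] showed that, for every $\epsilon$ and vanishing average symbol error, it equals the *functional $\epsilon$-entropy* $H=H_{G_\epsilon}(X|Y)$ of a characteristic hypergraph. Strong converses for finite alphabets appear in [6], [7], [8]. Zhou [11], refining the scheme of Li and Li [10], recently found the $\sqrt N$ term of the Wyner–Ziv problem. That result assumes finite alphabets, a distortion level strictly above its minimum, and an overlap condition on $P_{Y|X}$. Cao [12] treats related finite and quadratic Gaussian models. On general alphabets, Posner and Rodemich [4] studied maximal distortion and Kostina and Verdú [9] studied dispersion, both without side information. Wyner [5] allowed side information under an expected distortion constraint.

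Let $\mathsf M^*(N,\delta)$ be the least number of messages for which *all* $N$ estimates meet the tolerance with probability at least $1-\delta$. Let $\Delta(\eta)$ be the decrease in $H$ when the test channel may fail with probability $\eta$. We prove three results for general alphabets and fixed $\delta\in(0,1)$.

- If $I(X;Y)<\infty$, the optimal rate is $H$, and $\frac1N\log\mathsf M^*\to H$ (Thm. 3). The hypothesis cannot be dropped (Ex. 1).
- If moreover $H$ and two second moments are finite (Cond. 1), then $NH-\log\mathsf M^*$ equals $N\Delta(\frac1N\log\frac1{1-\delta})$, up to a factor arbitrarily close to one and an additive $O(\sqrt N)$ (Thm. 4).
- If in addition $\Delta(\eta)=o(\sqrt\eta)$, then $\log\mathsf M^*=NH+L(\delta)\sqrt N+o(\sqrt N)$, with a single-letter $L(\delta)$ (Thm. 5).

On finite alphabets $\Delta(\eta)=o(\sqrt\eta)$ always holds. With continuous side information, a test channel may violate the tolerance only for rare values of $Y$, and the resulting saving can dominate every $\sqrt N$ effect (Ex. 2).

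Our converses build on the change-of-measure method of [7], [8]. Posterior martingales, and the choice between test channels of extreme variance according to the source block, are used in [11], [12]. The coefficient $L(\delta)$ has the same form as theirs. Reverse hypercontractivity was brought into converse proofs in [15]. The main additions here are two estimates that do not depend on alphabet sizes, Lemmas 3(c) and 5.

Sec. 2 fixes notation and the model. Sec. 3 proves the coding theorem, and Sec. 4 treats the second term. Sec. 5 evaluates $\Delta$ in both regimes, and Sec. 6 concludes.

## 2. Preliminaries and problem setting

We first collect the tools that we quote, and then define codes.

### 2.1 Preliminaries and notations

Logarithms are natural, alphabets are standard Borel, and maps are Borel. We write $o_P(1)$ for a term tending to zero in probability. The Hellinger metric is given by $\mathsf h(\mu,\nu)^2=\int(\sqrt{d\mu}-\sqrt{d\nu})^2$. It contracts under kernels, and $\mathsf h^2\le D\le\chi^2$. For a Markov chain $U-X-Y$ and any reference kernel $\mathsf R$,
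$$I(U;X|Y)\le\mathbb E\,D\big(P_{U|X}(\cdot|X)\,\|\,\mathsf R(\cdot|Y)\big),\tag{1}$$
with equality for $\mathsf R=P_{U|Y}$.

**Theorem 1 ([13]).** *Let an encoder observe $A$ and a decoder observe $B$. Let $\mathsf K(\cdot|a)$ and $\mathsf R(\cdot|b)$ be kernels dominated by one $\sigma$-finite measure. Using common randomness and one of $\mathsf M$ messages, the encoder can draw $U\sim\mathsf K(\cdot|A)$ and the decoder can form $\hat U$ so that, for all $\gamma>0$,*
$$\Pr[\hat U\ne U]\le\Pr\Big[\log\frac{d\mathsf K(\cdot|A)}{d\mathsf R(\cdot|B)}(U)>\log\mathsf M-\gamma\Big]+e^{-\gamma}.$$

This is the conditional Poisson matching lemma, applied to $U$ paired with a uniform message. In our applications the common randomness can be fixed without increasing the error probability.

**Theorem 2 ([14]).** *Let $Y^N$ have independent coordinates, and obtain $Y'^N$ by resampling each coordinate independently with probability $\kappa\in(0,1)$. If $\mathcal A$ and $\mathcal B$ each have probability at least $\gamma$, then*
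$$\Pr[Y^N\in\mathcal A,\ Y'^N\in\mathcal B]\ge\gamma^{2/(1-\sqrt{1-\kappa})}.$$

This is reverse hypercontractivity combined with the reverse Hölder inequality. It passes from finite to general coordinate spaces by approximating $\mathcal A$ and $\mathcal B$ with finite partitions.

### 2.2 Problem setting

Let $(X_i,Y_i)$ be i.i.d. with law $P_{XY}$, let $f:\mathcal X\times\mathcal Y\to\mathbb R^d$, and let $\epsilon\ge0$. A code maps $X^N$ to a message $M\in\{1,\dots,\mathsf M\}$ and maps $(M,Y^N)$ to $\hat Z^N$. Symbol $i$ is in error if $\|f(X_i,Y_i)-\hat Z_i\|>\epsilon$ in the Euclidean norm. The *success event* $\mathcal S$ is the event that no symbol is in error.

As in [1], $R(\epsilon)$ is the infimum of the rates $\frac1N\log\mathsf M$ at which the average symbol error probability can tend to zero. For $\delta\in(0,1)$, $\mathsf M^*(N,\delta)$ is the least $\mathsf M$ for which some code has $\Pr[\mathcal S]\ge1-\delta$.

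## 3. Coding theorem for general alphabets

We first extend the hypergraph and its entropy. We then show how to extract test channels from a code and pass to their limit. Write $T_x=P_{Y|X=x}$.

**Definition 1.** A Borel set $w\subseteq\mathcal X$ is a *hyperedge* of $G_\epsilon$ if some $g:\mathcal Y\to\mathbb R^d$ satisfies $T_x\{y:\|f(x,y)-g(y)\|>\epsilon\}=0$ for all $x\in w$.

A *test channel* is a variable $U$ with $U-X-Y$, together with a map $g(u,y)\in\mathbb R^d$. Its *error* is $\Pr[\|f(X,Y)-g(U,Y)\|>\epsilon]$. Each value $u$ names a hyperedge $w_u$, the largest one served by $g(u,\cdot)$. The error is zero exactly when $X\in w_U$ almost surely.

**Definition 2.** Let $H_\eta$ be the infimum of $I(U;X|Y)$ over test channels with error at most $\eta$. The *functional $\epsilon$-entropy* is $H=H_{G_\epsilon}(X|Y)=H_0$. If $H<\infty$, put $\Delta(\eta)=H-H_\eta$, and call a test channel $W$ *optimal* if it has zero error and $I(W;X|Y)=H$.

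On finite alphabets, these definitions of $G_\epsilon$ and $H$ agree with those of [1].

Except in Ex. 1, assume from now on that $I(X;Y)<\infty$. We may then take $T_x(dy)=p(x,y)P_Y(dy)$ for every $x$. Put $j=\log p(X,Y)$. For a law $Q$ on $\mathcal X$, define
$$r_Q(y)=\int p(x,y)\,Q(dx),\qquad \phi(Q)=D(Q\times T\,\|\,QT\times P_{X|Y}).$$
Let $\ell_Q=\log r_Q$ where $r_Q>0$, and $\ell_Q=0$ elsewhere. The chain rule gives $D(Q\|P_X)=\phi(Q)+D(QT\|P_Y)$.

We will also use test channels in which $X$ has a law $P'\le CP_X$, called the *input*, while $Y$ is still drawn from $T_X$. The input is $P_X$ unless stated otherwise. Let $Q_U$ be the posterior law of $X$ given $U$, and call $\mathcal I(U)=\mathbb E\,\phi(Q_U)$ the *cost*. By the chain rule,
$$I(U;X|Y)\le\mathcal I(U)\le I(U;X|Y)+D(P'\|P_X).\tag{2}$$
For a test channel of finite cost, put
$$\iota_U=\log\frac{dQ_U}{dP_X}(X)-\ell_{Q_U}(Y),\qquad \zeta_U=\int\ell_{Q_U}\,dT_X-\ell_{Q_U}(Y),\qquad V(U)=\mathbb E\,\zeta_U^2 .$$
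Then $\mathbb E\,\iota_U=\mathcal I(U)$ and $\iota_U-\zeta_U=\mathbb E[\iota_U|U,X]$. When the input is $P_X$, we also have $\iota_U=\log(dP_{U|X}/dP_{U|Y})(U)$.

For $1\le K\le\infty$, define
$$v^K(Q,x)=\tfrac12\iint\min\{|\ell_Q(y)-\ell_Q(y')|,K\}^2\,T_x(dy)T_x(dy'),$$
and write $v=v^\infty$, so that $V(U)=\mathbb E\,v(Q_U,X)$. For finite $K$ and every real $b$,
$$|v^K(Q,x)-v^K(Q',x)|\le2K^2\int\min\{|\ell_Q-\ell_{Q'}-b|,1\}\,dT_x.\tag{3}$$

**Lemma 1.** *For fixed $C$, the variables $\zeta_U$ are uniformly integrable over all test channels with input at most $CP_X$. If $\mathbb Ej^2<\infty$, so are the $\zeta_U^2$, and $\mathbb E(v-v^K)(Q_U,X)\to0$ uniformly as $K\to\infty$.*

*Proof.* Let $\ell=\ell_{Q_U}(Y)$. Direct integration gives $\mathbb Ee^{-\ell}\le1$ and $\mathbb Ee^{\ell-j}\le1$. In the bound $|\ell|\le|j|+(\ell-j)^++\ell^-$, the last two terms therefore have exponential tails. The law of $(X,Y)$ is at most $CP_{XY}$, which controls the first term. So the variables $\ell$, respectively $\ell^2$, are uniformly integrable. This property is preserved by sums and conditional expectations, which gives all the claims. ∎

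**Lemma 2.** *Let $U_n$ be test channels whose inputs are at most $CP_X$ and tend to $P_X$ in total variation. Suppose that their errors tend to zero and $\mathcal I(U_n)\to h<\infty$. Then some zero-error test channel $W$ has $I(W;X|Y)\le h$. If $\mathbb Ej^2<\infty$, we may also require $V(U_n)\to V(W)$ along a subsequence.*

*Proof.* Write $Q_n=Q_{U_n}$. Convexity gives $\mathbb ED(Q_nT\|P_Y)\le C\,I(X;Y)$, so $\mathbb ED(Q_n\|P_X)$ is bounded. Regard $\mathcal X$ as a Borel subset of $[0,1]$. Then the pairs $(Q_n,D(Q_n\|P_X))$ are tight. By Skorokhod's representation, along a subsequence we may assume that almost surely $Q_n$ converges weakly to a random law $Q$ and $D(Q_n\|P_X)$ stays bounded.

For such an outcome the densities $dQ_n/dP_X$ are uniformly integrable. The Dunford–Pettis theorem then gives $Q\ll P_X$ and
$$\int\varphi\,dQ_n\to\int\varphi\,dQ\quad\text{for every bounded Borel }\varphi.\tag{4}$$
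In particular $\mathbb EQ=P_X$. Take $W=Q$, and draw $X$ from $Q$. Relative entropy is jointly lower semicontinuous for the convergence (4), so $\phi(Q)\le\liminf\phi(Q_n)$. Fatou's lemma gives $I(W;X|Y)\le h$.

Next we construct the decoder. For $\gamma>0$ put
$$e_\gamma(Q,y)=\inf_{z\in\mathbb Q^d}\int\mathbf 1\{\|f(x,y)-z\|>\epsilon+\gamma\}\min\{p(x,y),1\}\,Q(dx).$$
The mean of $\int e_\gamma(Q_n,y)P_Y(dy)$ is at most the error of $U_n$. We claim that $e_{2\gamma}(Q,y)\le\liminf e_\gamma(Q_n,y)$. Take near-minimizers $z_n$ along a subsequence realizing the lower limit. If they have a limit point, some rational point is within $\gamma$ of infinitely many of them, and (4) proves the claim. Otherwise $\|z_n\|\to\infty$, and by (4) the lower limit is the whole mass $\int\min\{p(x,y),1\}Q(dx)$.

By Fatou's lemma, for almost every $(Q,y)$ we have $e_\gamma(Q,y)=0$ for all $\gamma$. If also $r_Q(y)>0$, the essential range of $f(\cdot,y)$ under $p(\cdot,y)Q$ thus has a smallest enclosing ball of radius at most $\epsilon$. As in [1], let $g(Q,y)$ be its center, and set $g=0$ in all other cases. The center is the unique minimizer of $\operatorname{ess\,sup}\|f(\cdot,y)-z\|$. This function is Borel in $(Q,y)$ and continuous and coercive in $z$, so $g$ is Borel. With this decoder $W$ has zero error.

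Finally, $r_{Q_n}\to r_Q$ in $L^1(\Pr\times P_Y)$. This follows from (4) when $p$ is replaced by $\min\{p,K\}$, and that replacement costs at most $C\iint(p-K)^+dP_XdP_Y$ in $L^1$. Hence
$$\mathbb E\int\min\{|\ell_{Q_n}-\ell_Q|,1\}\,r_{Q_n}\,dP_Y\to0.$$
By (3) and (4), $\mathbb E\int v^K(Q_n,x)Q_n(dx)\to\mathbb E\int v^K(Q,x)Q(dx)$. Lemma 1 removes the truncation. ∎

Now fix a code. Put $U_i=(M,X^{i-1},Y_{i+1}^N)$, so that $U_i-X_i-Y_i$. Let $Q_i,\iota_i,\zeta_i$ be the associated quantities, and let $\bar v=\frac1N\sum_iv(Q_i,X_i)$. By Bayes' rule,
$$\iota_i=\log\frac{P(M|X^i,Y_{i+1}^N)}{P(M|X^{i-1},Y_i^N)},\qquad J:=\sum_i\iota_i=-\log P(M|Y^N),\qquad\mathbb Ee^J\le\mathsf M.\tag{5}$$
Since $\mathbb E[\zeta_i|X^N,Y_{i+1}^N]=0$, the variables $\zeta_N,\dots,\zeta_1$ are martingale differences. By Lemma 1 and truncation, $\mathbb E|\sum_i\zeta_i|=o(N)$. If $\mathbb Ej^2<\infty$, this mean is $O(\sqrt N)$.

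**Lemma 3.** *Let $\mathcal E\subseteq\mathcal S$ have probability $c>0$, put $\lambda_c=\log(1/c)$, and let $N\ge3$. There is a test channel $U$ with input $P'$ such that:*

*(a) $P'\le P_X/c$ and $\chi^2(P'\|P_X)\le1/(cN)$, where $P'$ is the average of the laws of the $X_i$ given $\mathcal E$;*

*(b) its error is at most $\lambda_c/N$;*

*(c) $N\mathcal I(U)\le\mathbb E[J-\sum_i\zeta_i\mid\mathcal E]+O(\log N)$;*

*(d) if $\mathbb Ej^2<\infty$, then $V(U)=\mathbb E[\bar v\mid\mathcal E]+o(1)$.*

*The remainders are uniform over codes and over $c$ bounded away from zero.*

*Proof.* Let $P$ be the original law and $\tilde P=P(\cdot|\mathcal E)$, so that $D(\tilde P\|P)=\lambda_c$. Let $\tau$ be an independent uniform index, and put $U=(\tau,U_\tau)$ and $(X,Y,Z)=(X_\tau,Y_\tau,\hat Z_\tau)$. Our test channel is the law $\hat P=\tilde P_{UX}\times T$ of $(U,X,Y)$. Its density with respect to $P_{UXY}$ is $\psi/c$, where $\psi=P(\mathcal E|U,X)$. Accents on $\mathbb E$ and $I$ indicate the law in use.

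(a) The density $dP'/dP_X$ is the average of the functions $P(\mathcal E|X_i=x)/c$. Independence of the $X_i$ gives $\sum_i\operatorname{Var}P(\mathcal E|X_i)\le\operatorname{Var}\mathbf 1_{\mathcal E}\le c$. Convexity of $\chi^2$ finishes the proof.

(b) This part follows [7], [8]. Revealing the $Y_i$ in reverse order gives
$$\lambda_c\ge\sum_i\tilde{\mathbb E}D(\tilde P_{Y_i|X^NY_{i+1}^N}\|T_{X_i})=N\,D(\tilde P_{UXY}\|\hat P)+\sum_i\tilde I(Y_i;X_{i+1}^N|U_i,X_i).$$
The last sum equals
$$\sum_{i<k}\tilde I(Y_i;X_k|M,X^{k-1},Y_{i+1}^N)=\sum_k\tilde I(Y^{k-1};X_k|U_k,Y_k)\ge N\tilde I(Z;X|U,Y).$$
Therefore
$$D(\tilde P_{UXYZ}\,\|\,\hat P\times\tilde P_{Z|UY})\le\lambda_c/N.\tag{6}$$
The event $\|f(X,Y)-Z\|\le\epsilon$ is sure under the first law. Under the second it thus has probability at least $e^{-\lambda_c/N}\ge1-\lambda_c/N$. Fixing the randomness in the kernel $\tilde P_{Z|UY}$ gives a decoder $g$.

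(c) Under $P$, the law of $X_i$ given $(M,Y^N,X^{i-1})$ does not depend on $Y^{i-1}$. Revealing the $X_i$ in forward order and using convexity gives
$$\lambda_c\ge\sum_i\tilde{\mathbb E}D(\tilde P_{X_i|MY^NX^{i-1}}\|P_{X_i|U_iY_i})\ge N\,D(\tilde P_{UXY}\|\tilde P_{UY}\times P_{X|UY}).\tag{7}$$
Let $\bar P=\hat P_{UY}\times P_{X|UY}$. By (6) and (7), consecutive laws in the list
$$\hat P,\qquad\tilde P_{UXY},\qquad\tilde P_{UY}\times P_{X|UY},\qquad\bar P$$
are within Hellinger distance $\sqrt{\lambda_c/N}$. Hence $\mathsf h(\hat P,\bar P)^2\le9\lambda_c/N$.

The likelihood ratio $t=d\hat P/d\bar P$ equals $\psi/\mathbb E[\psi|U,Y]$. Since $\psi\le1$,
$$\bar{\mathbb E}\,t^2=\hat{\mathbb E}\,t=\frac1c\,\mathbb E\frac{\psi^2}{\mathbb E[\psi|U,Y]}\le\frac1c .$$
The inequality $\log t\le2(\sqrt t-1)$ implies $t\log t-t+1\le(3+\log^+t)(\sqrt t-1)^2$. For $t>N$, the left side is also at most $t^2(\log N)/N$. Splitting at $t=N$, we obtain
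$$\hat{\mathbb E}\log t=\bar{\mathbb E}[t\log t-t+1]\le\frac{9\lambda_c(3+\log N)}N+\frac{\log N}{cN}.$$
Let $\iota_U,\zeta_U$ refer to the test channel $\hat P$. As $t=d\hat P_{X|UY}/dP_{X|UY}$, we have $\iota_U=\iota_\tau+\log t$. Also $\hat{\mathbb E}\zeta_\tau=0$, and $\iota_\tau-\zeta_\tau$ is a function of $(U,X)$. Thus $\hat{\mathbb E}\iota_\tau=\tilde{\mathbb E}[\iota_\tau-\zeta_\tau]$, and (c) follows.

(d) We have $\zeta_U-\zeta_\tau=\log t-\hat{\mathbb E}[\log t|U,X]$. The Hellinger bound gives $t\to1$ in $\hat P$-probability. Together with $\hat{\mathbb E}t\le1/c$ and $\hat{\mathbb E}t^{-1}\le1$, this yields $\hat{\mathbb E}\log^2t\to0$. Finally $\hat{\mathbb E}\zeta_\tau^2=\tilde{\mathbb E}\bar v$, which is bounded by Lemma 1. ∎

Jensen's inequality and (5) give $\mathbb E[J|\mathcal E]\le\log(\mathsf M/c)$. Hence (c) implies
$$N\mathcal I(U)\le\log\mathsf M+\tfrac1c\,\mathbb E\Big|\sum_i\zeta_i\Big|+O(\log N).\tag{8}$$

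**Theorem 3.** *If $I(X;Y)<\infty$, then for every $\epsilon\ge0$ and $\delta\in(0,1)$,*
$$R(\epsilon)=\lim_{N\to\infty}\tfrac1N\log\mathsf M^*(N,\delta)=H_{G_\epsilon}(X|Y).$$
*If this value is finite, an optimal test channel exists.*

*Proof.* Let $H<\infty$. Lemma 2, applied to a minimizing sequence, gives an optimal $W$. Apply Thm. 1 with the product kernels $P_{W|X}^N$ and $P_{W|Y}^N$. By the law of large numbers, the block error vanishes at every rate above $H$. This proves both upper bounds.

Next take codes of bounded rate and vanishing symbol error. Under $P$, the variable $U=(\tau,U_\tau)$ has cost $\mathbb EJ/N\le\frac1N\log\mathsf M$. Since $\hat Z_\tau-(U,Y_\tau)-X_\tau$, it has a decoder whose error is at most the average symbol error. Lemma 2 gives $H\le R(\epsilon)$.

Finally take codes of bounded rate with $\Pr[\mathcal S]\ge1-\delta$, along any sequence of blocklengths. Lemma 3 with $\mathcal E=\mathcal S$, followed by (8) and Lemma 2, gives $H\le\liminf\frac1N\log\mathsf M$. ∎

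The following example shows that Thm. 3 can fail when $I(X;Y)=\infty$, even for a binary function.

**Example 1.** Let $X$ be an infinite sequence of independent fair bits, grouped in pairs. Independently draw a fair bit $B$ and an integer $K\ge1$ with $\Pr[K=k]=2^{-k}$. Let $S$ contain one uniformly chosen position from each pair with index at least $K$. Put $Y=(K,S,X_S\oplus B)$, where $B$ is added to every bit. Let $f(X,Y)=B$ and $\epsilon=0$.

Sending the $m$th pair reveals $B$ whenever $K\le m$, and $m$ can be arbitrarily large. Thus $R(0)\le\log4$.

However, $H=\infty$. Suppose that a zero-error $W$ has $I(W;X|Y)<\infty$. The pair $(W,X)$ is independent of $(K,S,B)$, and
$$I(W;X|Y)\ge I(W;X|Y,B)\ge\tfrac12I(W;X_{S^c}|X_S,S,K=1).$$
Given $K=1$, the sets $S$ and $S^c$ have the same law. Independence of the bits then gives $I(W;X_S|S,K=1)\le I(W;X_{S^c}|X_S,S,K=1)$. By the chain rule, $I(W;X)<\infty$.

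Write $X_{\ge k}$ for the pairs from the $k$th onward. It follows that $I(W;X_{\ge k})\le I(W;X)-I(W;X_{<k})\to0$. But given $K=k$, the bit $B$ is independent of $Y$ and determined by $(W,Y)$. Hence $\log2\le I(W;B,Y|K=k)\le I(W;X_{\ge k})$ for every $k$, a contradiction.

## 4. Towards finite blocklengths

To go beyond the rate we need the structure of optimal test channels. The next lemma is the analogue of Csiszár's optimality condition [16]. See [17] for finite conditional graph entropy.

**Lemma 4.** *Let $H<\infty$. There is a function $a\ge0$ with $\mathbb Ea(X)=H$ such that every optimal $W$ satisfies $\iota_W=a(X)+\zeta_W$ almost surely. Moreover, $\mathbb E[e^{a(X)};X\in w]\le1$ for every hyperedge $w$.*

*Proof.* Let $W$ be optimal, with law $\mu$. With $\log0=-\infty$, put
$$k(u,x)=\mathbf 1\{x\in w_u\}\exp\int\log r_{Q_u}\,dT_x,\qquad k(x)=\int k(u,x)\,\mu(du).$$
Jensen's inequality gives $k(X)\le1$. Also $k(X)>0$ almost surely, because $k(W,X)>0$ and $P_{W|X}\ll\mu$.

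Draw $W'$ from $k(u,x)\mu(du)/k(x)$. It has zero error. Applying (1) with reference $r_{Q_u}(y)\mu(du)$ gives $H\le-\mathbb E\log k(X)$. On the other hand,
$$H=\mathbb E[\iota_W-\zeta_W]=-\mathbb E\log k(X)+\mathbb ED(P_{W|X}\|P_{W'|X}).$$
So the two kernels agree, and $\iota_W-\zeta_W=a(X)$ with $a=-\log k$.

Time-sharing between two optimal test channels, with the choice included in $W$, is again optimal. For that channel too, $\iota_W-\zeta_W$ depends only on $X$. Hence the two channels have the same $a$.

For the last claim, scale $\mu$ by $1-s$ and add a label of weight $s$ that names $w$ and has $r\equiv1$. The same use of (1) gives $H\le-\mathbb E\log((1-s)k(X)+s\mathbf 1_w(X))$. Equivalently, $\mathbb E\log(1-s+s\mathbf 1_w(X)e^{a(X)})\le0$. Divide by $s$, let $s\downarrow0$, and apply Fatou's lemma. ∎

In particular, for optimal $W$,
$$a(x)=\mathbb E[D(P_{W|X}\|P_{W|Y})\mid X=x].\tag{9}$$

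**Condition 1.** $\mathbb Ej^2<\infty$, $H<\infty$, and $\mathbb Ea(X)^2<\infty$.

By Lemma 4, the last two requirements hold whenever finitely many hyperedges cover $\mathcal X$.

### 4.1 Block error and symbol error

If $N$ symbols fail independently with probability $\lambda/N$, the block succeeds with probability about $e^{-\lambda}$. We show that, above the scale $\sqrt N$, no code can use its allowed error more profitably.

**Theorem 4.** *Assume Cond. 1. Fix $\delta,s\in(0,1)$ and put $\lambda=\log\frac1{1-\delta}$. There is a constant $C$ such that, for all large $N$,*
$$(1-s)N\Delta(\lambda/N)-C\sqrt N\ \le\ NH-\log\mathsf M^*(N,\delta)\ \le\ N\Delta(\lambda/N)+C\sqrt N .$$
*Consequently, $\log\mathsf M^*=NH+O(\sqrt N)$ if and only if $\Delta(\eta)=O(\sqrt\eta)$ as $\eta\downarrow0$. If $\Delta(\eta)/\sqrt\eta\to\infty$, then*
$$\log\mathsf M^*(N,\delta)=NH-(1+o(1))\,N\Delta(\lambda/N).$$

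*Proof.* Fix an optimal $W$. We first prove the converse. Apply Lemma 3 with $\mathcal E=\mathcal S$ to a code of size $\mathsf M^*$. By (8), we get a test channel $U$ with input $P'$, error at most $\lambda/N$, and $N\mathcal I(U)\le\log\mathsf M^*+O(\sqrt N)$.

To restore the input $P_X$, let $\theta=\min\{1,dP'/dP_X\}$. Given $X=x$, use the kernel of $U$ with probability $\theta(x)$ and that of $W$ otherwise, on disjoint alphabets. The error remains at most $\lambda/N$, because $\theta P_X\le P'$.

Apply (1) with reference $(1-b)\hat P_{U|Y}+bP_{W|Y}$, where $b=N^{-1/2}$. Use (2) and (9) for the two branches, and bound the binary divergence of the choice of branch by $\chi^2$. This gives
$$H_{\lambda/N}\le\mathcal I(U)+\mathbb E[(1-\theta(X))a(X)]+\frac{\mathbb E(1-\theta(X)-b)^2}{b(1-b)}.$$
Since $\mathbb E(1-\theta(X))^2\le\chi^2(P'\|P_X)=O(1/N)$, the last two terms are $O(N^{-1/2})$. This proves the right-hand inequality.

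Next we prove achievability. Take $U$ with error at most $\lambda/N$ and $I(U;X|Y)\le H_{\lambda/N}+1/N$. We modify it so that its information density has bounded variance. Call $(U,X)$ *bad* if $\iota_U-\zeta_U>a(X)+1/s$, and let $\alpha(x)=\Pr[\text{bad}\mid X=x]$.

Define $\mathsf K$ as follows. With probability $1-s$, draw $U$ and keep it unless it is bad. In all other cases draw $W$. The second branch has probability $m(x)=s+(1-s)\alpha(x)$, and the error is at most $(1-s)\lambda/N$.

Let $\mathsf R=(1-s)P_{U|Y}+sP_{W|Y}$ and $\xi=\log(d\mathsf K/d\mathsf R)$. Then $\xi=\iota_U$ on the first branch and $\xi=\iota_W+\log(m/s)$ on the second. Since $m\log(m/s)\le(1-s)\alpha/s$,
$$\begin{aligned}\mathbb E\xi&\le(1-s)\big(I(U;X|Y)-\mathbb E[\alpha(a+1/s)]\big)+\mathbb E[m(a+\log(m/s))]\\&\le(1-s)I(U;X|Y)+sH.\end{aligned}$$
We also have $\mathbb Ee^{-\xi}\le1$ and $\xi\le a(X)+1/s+|\zeta|$, where $\zeta$ belongs to the branch taken. By Cond. 1 and Lemma 1, $\operatorname{Var}\xi$ is bounded uniformly in $N$.

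The probability that $N$ independent uses of $\mathsf K$ all meet the tolerance has lower limit at least $e^{-(1-s)\lambda}>1-\delta$. By Thm. 1 and Chebyshev's inequality, $\log\mathsf M=N\mathbb E\xi+C\sqrt N$ makes the matching error smaller than this margin when $C$ is large. This proves the left-hand inequality. The consequences follow because $s$ is arbitrary and $\Delta$ is nondecreasing. ∎

### 4.2 The square-root regime

Let $V_0=\operatorname{Var}a(X)$. Let $V_-$ and $V_+$ be the least and greatest values of $V(W)$ over optimal $W$. They are finite and attained, by Lemmas 1 and 2. For independent standard normal variables $\Xi_0,\Xi_1$, put
$$\Theta=\sqrt{V_0}\,\Xi_0+\sqrt{V_-}\max\{\Xi_1,0\}+\sqrt{V_+}\min\{\Xi_1,0\}.$$
Let $L(\delta)$ be the $(1-\delta)$-quantile of $\Theta$. It is unique, since the support of $\Theta$ is an interval or a point. If $V_-=V_+$, then $\Theta$ is a centered normal variable with variance $\operatorname{Var}\iota_W$.

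The posteriors $Q_i$ depend on the side information, so the martingale $\sum_i\zeta_i$ might appear able to steer its own variance. The next lemma rules this out for every encoder.

**Lemma 5.** *If $\mathbb Ej^2<\infty$, then $\mathbb E\big|\bar v-\mathbb E[\bar v|X^N]\big|\to0$ for every sequence of codes.*

*Proof.* By Lemma 1, it suffices to treat $\bar v^K=\frac1N\sum_iv^K(Q_i,X_i)$ for fixed $K$. Let $S$ contain each index independently with probability $\kappa$. Obtain $Y'^N$ from $Y^N$ by redrawing $Y_i$ from $T_{X_i}$ for $i\in S$. Primes denote quantities computed from $(X^N,Y'^N)$.

Let $\pi_i$ be the $P_X$-density of $X_i$ given $(M,Y^N,X^{i-1})$, so that $\pi_i(X_i)=p(X_i,Y_i)e^{\iota_i}$. Let $\pi_i^*$ be its density given $\mathcal F_{i-1}=\sigma(M,S,Y^N,Y'^N,X^{i-1})$. Put $u_i=\log(\pi_i^*(X_i)/\pi_i(X_i))$. Bayes' rule gives
$$\sum_iu_i=\sum_{i\in S}\log p(X_i,Y_i')-\log\Lambda,$$
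where $\Lambda$ is the $P_Y^S$-density of $Y'_S$ given $(M,S,Y^N)$, evaluated at $Y'_S$. As $\mathbb E\Lambda^{-1}\le1$, the law of large numbers yields
$$\tfrac1N\sum_iu_i\le\kappa I(X;Y)+o_P(1).$$
Also $\mathbb E[e^{-u_i}|\mathcal F_{i-1}]\le1$. So $e^{-u_i/2}$ has conditional mean and variance at most one, and $\frac1N\sum_i(e^{-u_i/2}-1)\le o_P(1)$. The elementary inequality $u+2(e^{-u/2}-1)\ge\frac15\min\{u^2,1\}$ and Cauchy–Schwarz now give
$$\tfrac1N\sum_i\min\{|u_i|,1\}\le\sqrt{5\kappa I(X;Y)}+o_P(1).$$
By symmetry, the same holds for the $u_i'$.

For $i\notin S$,
$$u_i-u_i'=\iota_i'-\iota_i=\ell_{Q_i}(Y_i)-\ell_{Q_i'}(Y_i)-b_i,$$
where $b_i,Q_i,Q_i'$ are determined by $(X^N,S,Y_{i+1}^N,Y'^N_{i+1})$. Given these variables, $Y_i$ has law $T_{X_i}$. The weak law for bounded martingale differences therefore lets us replace each $\min\{|u_i-u_i'|,1\}$ by its integral against $T_{X_i}$. Using (3) for $i\notin S$ and $v^K\le K^2$ for $i\in S$, we get
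$$|\bar v^K-\bar v'^K|\le2K^2\big(\kappa+2\sqrt{5\kappa I(X;Y)}\big)+o_P(1).$$

Fix $\gamma\in(0,\frac12)$, and choose $\kappa$ so small that $\Pr[|\bar v^K-\bar v'^K|>\gamma]\to0$. Let $m_-$ and $m_+$ be conditional $\gamma$- and $(1-\gamma)$-quantiles of $\bar v^K$ given $X^N$. By Thm. 2, the event $\{\bar v^K\le m_-,\ \bar v'^K\ge m_+\}$ has conditional probability bounded below independently of $N$. Hence $\Pr[m_+-m_->\gamma]\to0$. Since $\bar v^K$ is bounded and $\gamma$ is arbitrary, the lemma follows. ∎

**Theorem 5.** *If Cond. 1 holds and $\Delta(\eta)=o(\sqrt\eta)$, then for every $\delta\in(0,1)$,*
$$\log\mathsf M^*(N,\delta)=NH+L(\delta)\sqrt N+o(\sqrt N).$$

*Proof.* Put $A_N=N^{-1/2}\sum_i(a(X_i)-H)$.

We first prove achievability. Take $L>L(\delta)$ with $L\ne0$, and let $W_\pm$ attain $V_\pm$. The encoder uses $P_{W_-|X}^N$ if $A_N<L$, and $P_{W_+|X}^N$ otherwise. The reference kernel is the equal mixture of $P_{W_-|Y}^N$ and $P_{W_+|Y}^N$, on disjoint alphabets.

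By Lemma 4, the log-likelihood ratio in Thm. 1 is $NH+\sqrt N(A_N+B_N^\pm)+\log2$. Here $B_N^\pm$ is the normalized sum of the variables $\zeta_{W_\pm}$. These are uncorrelated with $a(X)$, so $(A_N,B_N^\pm)$ converges in law to $(A,\sqrt{V_\pm}\,\Xi_1)$, where $A=\sqrt{V_0}\,\Xi_0$. With $\log\mathsf M\ge NH+(L+\gamma)\sqrt N$ for any fixed $\gamma>0$, the upper limit of the error is at most
$$\Pr[A<L,\ A+\sqrt{V_-}\Xi_1>L]+\Pr[A>L,\ A+\sqrt{V_+}\Xi_1>L]=\Pr[\Theta>L]<\delta.$$

For the converse, take codes with $\log\mathsf M\le NH+L\sqrt N$ along some sequence of blocklengths. We show in three steps that $\limsup\Pr[\mathcal S]\le\Pr[\Theta\le L]$. This suffices, since the right side is below $1-\delta$ when $L<L(\delta)$. Put $B_N=N^{-1/2}\sum_i\zeta_i$, and fix $\gamma>0$.

*Step 1: the event $\mathcal E=\mathcal S\cap\{J<NH+\sqrt N(A_N+B_N-\gamma)\}$ has vanishing probability.* Suppose that its probability $c$ stays bounded away from zero along a subsequence. Lemma 3 gives a test channel $U$ with input $P'$ and
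$$\mathcal I(U)-\int a\,dP'\le-\gamma N^{-1/2}+O(N^{-1}\log N).\tag{10}$$
Put $\beta=c/2$ and $P''=(P_X-\beta P')/(1-\beta)$. By Lemma 3(a), $P''$ is a probability law with $P''\le2P_X$ and $\chi^2(P''\|P_X)\le1/(cN)$.

Feed $P''$ into an optimal kernel $P_{W|X}$. By (1), (2) and (9), the resulting zero-error channel costs at most $\int a\,dP''+1/(cN)$. Mix it with $U$, giving $U$ weight $\beta$ and keeping the alphabets disjoint. The mixture has input $P_X$ and error at most $\beta\lambda_c/N\le1/N$. Its cost is the corresponding average of the two costs. Thus
$$H-\Delta(1/N)\le H+\beta\Big(\mathcal I(U)-\int a\,dP'\Big)+\frac1{cN}.$$
This contradicts (10), because $\Delta(1/N)=o(N^{-1/2})$.

*Step 2: $\Pr[\mathcal S,\ \bar v\notin[V_--\gamma,V_++\gamma]]\to0$.* Suppose that $\mathcal S\cap\{\bar v>V_++\gamma\}$ has probability bounded away from zero along a subsequence. Lemma 3 and (8) give test channels with cost at most $H+o(1)$ and $V(U)\ge V_++\gamma-o(1)$. Lemma 2 then produces an optimal $W$ with $V(W)\ge V_++\gamma$, which is impossible. The lower endpoint is handled in the same way.

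*Step 3: the limit law.* Let $m_N=\mathbb E[\bar v|X^N]$, which has bounded mean. By Lemmas 5 and 1, both
$$\mathbb E\big[|\bar v-m_N|\,\big|\,X^N\big]\qquad\text{and}\qquad\tfrac1N\sum_i\mathbb E\big[\zeta_i^2\mathbf 1\{|\zeta_i|>N^{1/4}\}\,\big|\,X^N\big]$$
tend to zero uniformly on sets of source blocks whose probability tends to one. Take any sequence of blocks in these sets along which $m_N$ converges. Conditionally on these blocks, the martingale central limit theorem [18, Ch. 3] applies to $\zeta_N,\dots,\zeta_1$. It follows that $\mathbb E[e^{\mathrm iuB_N}|X^N]-e^{-u^2m_N/2}\to0$ in probability for each real $u$.

Every subsequential limit of $(A_N,\bar v,B_N)$ therefore has the form $(\sqrt{V_0}\,\Xi_0,m,\sqrt m\,\Xi_1)$, with $\Xi_1$ independent of $(\Xi_0,m)$.

By (5), $\Pr[J>\log\mathsf M+\gamma\sqrt N]\to0$. By Steps 1 and 2, outside an event of vanishing probability, success forces $A_N+B_N\le L+2\gamma$ and $\bar v\in[V_--\gamma,V_++\gamma]$. Pass to a convergent subsequence realizing $\limsup\Pr[\mathcal S]$, and let $\gamma\downarrow0$. This gives
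$$\limsup\Pr[\mathcal S]\le\Pr\big[V_-\le m\le V_+,\ \sqrt{V_0}\,\Xi_0+\sqrt m\,\Xi_1\le L\big].$$
When $V_-\le m\le V_+$, we have $\sqrt{V_0}\,\Xi_0+\sqrt m\,\Xi_1\ge\Theta$. So the right side is at most $\Pr[\Theta\le L]$. ∎

## 5. Properties of $\Delta(\eta)$

The function $\Delta$ is nondecreasing, and it is concave by time-sharing. By Lemma 2 it tends to zero with $\eta$. We now give a condition that ensures $\Delta(\eta)=o(\sqrt\eta)$, and then show that smoothness of $f$ does not.

**Condition 2.** There are a constant $p_0>0$ and a finite partition of $\mathcal Y$ into cells of positive probability with the following property. For each $x$ and each cell $\mathcal C$, either $p(x,\cdot)=0$ on $\mathcal C$, or $p(x,\cdot)\ge p_0$ on $\mathcal C$ and $f(x,\cdot)$ is constant there.

This covers any function of $X$ alone when $p$ is bounded below, with both variables allowed to be continuous. It also covers every finite source.

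**Corollary 1.** *Under Conds. 1 and 2, $\Delta(\eta)=o(\sqrt\eta)$, so the expansion of Thm. 5 holds. In particular, it holds under Cond. 2 if $\mathbb Ej^2<\infty$, $f$ is bounded and $\epsilon>0$.*

*Proof.* Let $(U,g)$ have error at most $\eta$. For each cell, draw $y_{\mathcal C}\sim P_Y(\cdot|\mathcal C)$ independently of everything else, and append these points to $U$. On $\mathcal C$, decode with $g(U,y_{\mathcal C})$. Let $B$ indicate that $X$ lies outside the hyperedge named by this new decoder.

If $B=1$, some cell has $p(X,y_{\mathcal C})\ge p_0$ and $\|f(X,y_{\mathcal C})-g(U,y_{\mathcal C})\|>\epsilon$. Hence
$$\Pr[B=1]\le\frac{\eta}{p_0\min_{\mathcal C}P_Y(\mathcal C)}.$$
Append $B$ as well, and append an optimal $W$ when $B=1$. The resulting channel has zero error. By the chain rule, (1) and (9),
$$H\le I(U;X|Y)+H(B)+\mathbb E[a(X)B].$$
Here $H(B)=O(\eta\log\frac1\eta)$. By Cauchy–Schwarz, $\mathbb E[a(X)B]\le(\mathbb EB\cdot\mathbb E[a(X)^2B])^{1/2}=o(\sqrt\eta)$, uniformly in $U$.

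For the last claim, cover the range of $f$ by finitely many balls of radius $\epsilon$. The assignments of one ball to each cell give a finite cover of $\mathcal X$ by hyperedges, so Cond. 1 holds. ∎

**Example 2.** Let $X$ be a uniform angle, and let $Y$ be independent of $X$ and uniform on the open unit ball of $\mathbb R^k$. Take $\epsilon=1$ and
$$\omega(y)=\frac{1+\|y\|^2}4,\qquad f(x,y)=\frac{(\cos x,\sin x)}{\sin\pi\omega(y)}.$$
A unit disc meets the circle $f(\cdot,y)$ in an arc occupying at most a fraction $\omega(y)$ of it, and every such arc fits in a unit disc. Put
$$F(u)=\Pr[\omega(Y)<u]=\min\{1,((4u-1)^+)^{k/2}\}.$$

Suppose that a posterior density has decreasing rearrangement $q$ on $[0,1]$. Its cost is $\int q\log q$, and its error is at least $\mathbb E\int_{\omega(Y)}^1q=\int Fq$. Conversely, every density $q$ on $[0,1]$ achieves these two values. To see this, let $U=X\pm\pi\rho$, with a fair sign and $\rho\sim q$, and cover the arc centered at $U$. By convexity,
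$$H_\eta=\inf\Big\{\int q\log q:\ \int Fq\le\eta\Big\}.$$
Thus $H=\log4$, $a\equiv\log4$ and $j=0$, so Cond. 1 holds. For $\eta>0$, Lagrange duality gives
$$\Delta(\eta)=\inf_{t\ge0}\Big\{t\eta+\log\Big(1+\int_0^1e^{-tu^{k/2}}du+2e^{-t}\Big)\Big\}.$$
The logarithm is positive and decreasing, and it is asymptotic to $\Gamma(1+\frac2k)\,t^{-2/k}$ as $t\to\infty$. Minimizing over $t$ gives
$$\Delta(\eta)\sim c_k\,\eta^{2/(k+2)},\qquad c_k=\Big(1+\frac k2\Big)\Big(\frac2k\,\Gamma\Big(1+\frac2k\Big)\Big)^{k/(k+2)}.$$
For $k\le2$, Thm. 4 gives $\log\mathsf M^*=N\log4+O(\sqrt N)$. For $k\ge3$, it gives
$$\log\mathsf M^*(N,\delta)=N\log4-(c_k+o(1))\Big(\log\frac1{1-\delta}\Big)^{2/(k+2)}N^{k/(k+2)}.$$
The rate is the same for every $k$, while the exponent of the second term approaches one as $k$ grows.

## 6. Conclusion

Functional $\epsilon$-entropy is the optimal rate on all standard Borel alphabets with $I(X;Y)<\infty$, both for vanishing symbol error and for any fixed block error in $(0,1)$. Under Cond. 1, the next term is decided by comparing $\Delta(\eta)$ with $\sqrt\eta$. We found the coefficient of $\sqrt N$ when their ratio tends to zero, and the leading asymptotics of the larger term when it tends to infinity. In the remaining cases, such as $k=2$ in Ex. 2, we have only the bounds of Thm. 4. Finding the exact constant there is a natural next problem.
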